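# On the Exact Price of Layer-wise Compressed Communication for Distributed Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient compressors are usually analyzed on the whole gradient, but they are run one layer at a time while backpropagation is in progress. We determine how much this can cost, over all compressors. We call a compressor *wait-free* if each layer is encoded from that layer and the earlier messages alone, and is decoded before the next layer is seen.

We prove that, whenever $1/\alpha+1/\beta<1$, every entire-model compressor has a wait-free replacement with $\alpha$ times the bits, plus a constant per layer, and $\beta$ times the mean squared error. This fails whenever $1/\alpha+1/\beta>1$. We also prove that every unbiased compressor has an exactly unbiased wait-free replacement whose combined cost in bits and variance is within a universal factor on every input, again up to a constant per layer. None of these factors depends on the dimension or on the number of layers $L$. If the encoders cannot read earlier messages, the loss becomes a factor $\Theta(L)$. Our constructions are information-theoretic and are not computationally efficient.

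## 1 Introduction

Data-parallel training of deep networks exchanges a stochastic gradient at every step, and lossy compression is a standard way to reduce this traffic (Alistarh et al. 2017). Training systems also overlap communication with computation: under wait-free backpropagation (Zhang et al. 2017), a layer leaves the worker before the remaining layers have been computed.

Dutta et al. (2020) pointed out that the theory of compression ignored this constraint, and asked how layer-wise and entire-model compression compare. They obtained an upper bound on the noise that favors layer-wise compression, while their experiments went both ways. Later work tunes the budget of each layer (Alimohammadi et al. 2022) or studies hard thresholding, for which the two implementations coincide (Sahu et al. 2021). Bounds for optimal compressors (Safaryan, Shulgin, and Richtárik 2020; Albasyoni et al. 2020) treat worst-case vectors that are available all at once.

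These results leave open whether working layer by layer has an intrinsic cost. An entire-model compressor can rank all coordinates, rotate the whole gradient, or use a codebook that captures dependence between distant layers. A wait-free compressor must commit to its first layer without knowing which codeword will fit the others.

The bounds we know from source coding do not settle this. Those of Ziv (1985) for scalar quantization, and of Derpich and Østergaard (2012) for causal coding of stationary Gaussian sources, are additive per coordinate. A constant loss per coordinate is too large for gradients sent with much less than one bit per coordinate. Zero-delay codes for individual sequences compete with scalar quantizers or other limited-delay codes (Linder and Lugosi 2001; Weissman and Merhav 2002). We compete with arbitrary compressors, and make the following contributions.

**The exact price.** Factors $\alpha$ in bits and $\beta$ in error always suffice if $1/\alpha+1/\beta<1$, and do not if $1/\alpha+1/\beta>1$ (Theorems 1 and 2). For example, doubling both is asymptotically enough at any depth, and neither factor can be lowered without raising the other.

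**Unbiased compression loses only a constant.** The replacement can preserve unbiasedness exactly, with a guarantee on every input (Theorem 3). The standard SGD bound for an unbiased entire-model compressor therefore transfers to a wait-free one (Corollary 1).

**What the layers must share.** Our encoders use the earlier messages and one agreed exchange rate between error and bits. Dropping either can cost a factor of order $L$ (Proposition 1).

Several tools come from earlier work. Compressing by sending a Gaussian-perturbed input and denoising it appears in Theis et al. (2022). The link between divergence and causal estimation error is due to Duncan (1970) and Weissman (2010). Our unbiased construction uses the randomized telescoping of Rhee and Glynn (2015), which Zukerman, Hamoud, and Levy (2025) applied to gradient compression. It also adapts an area identity of Zadik (2026) and of Pathak and Zhivotovskiy (2026).

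## 2 Preliminaries

We consider $n$ workers and a master that minimize $f(w)=\frac1n\sum_{i=1}^n f_i(w)$ over $w\in\mathbb R^d$. At step $k$, worker $i$ computes a stochastic gradient $g_k^i$, and the model is updated by

$$w_{k+1}=w_k-\eta\,Q_M\Big(\frac1n\sum_{i=1}^nQ_W(g_k^i)\Big).\tag{1}$$

Here $Q_W$ and $Q_M$ are the compressors of the workers and of the master. Each call uses independent randomness.

**Notations.** A vector to be compressed is written $x=(x^1,\dots,x^L)$ with $x^j\in\mathbb R^{d_j}$. Layers are numbered in the order in which they become available, and $x^{<j}$ collects those before $j$. Norms are Euclidean. Entropy, mutual information and KL divergence are in nats, and message lengths are in bits. In any dimension, $\varphi_\gamma$ is the density of $\mathcal N(0,\gamma^{-1}\mathbf I)$, and

$$\kappa_\gamma(x;\mu):=\mathrm{KL}\big(\mathcal N(x,\gamma^{-1}\mathbf I)\,\big\|\,\mu*\varphi_\gamma\big).$$

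We use the increasing concave function $\Lambda(t):=t+2\log_2(2+t)+2$. Elementary calculus gives

$$\Lambda(t)\le(1+\theta)t+2\log_2(1/\theta)+5\qquad(t\ge0,\ 0<\theta\le1).\tag{2}$$

## 3 Wait-free Gradient Compression

### 3.1 Setup

The encoder and decoder share a random seed $\omega$ that is independent of the input. All maps are measurable.

**Definition 1 (Entire-model compressor).** A compressor $Q$ on a nonempty set $\mathcal X\subseteq\mathbb R^d$ sends a binary string $M=\mathrm{Enc}(x,\omega)$ from a prefix-free set $\mathcal M_\omega$, and outputs $Q(x)=\mathrm{Dec}(M,\omega)$. Its length and error are

$$b_Q(x):=\mathbb E|M|,\qquad D_Q(x):=\mathbb E\|Q(x)-x\|^2,$$

and we assume both are finite on $\mathcal X$. It is *unbiased* if $\mathbb EQ(x)=x$ on $\mathcal X$. Its cost at exchange rate $\lambda>0$ is

$$J_Q(x):=b_Q(x)+D_Q(x)/\lambda .$$

For a random input $X$, we write $\bar b_Q=\mathbb E\,b_Q(X)$ and $\bar D_Q=\mathbb E\,D_Q(X)$.

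**Definition 2 (Wait-free compressor).** A wait-free compressor sends strings $M_1,\dots,M_L$. With $\Pi_j:=(\omega,M_1,\dots,M_j)$, its messages and output layers have the form

$$M_j=\mathrm{Enc}_j(x^j,\Pi_{j-1}),\qquad y^j=\mathrm{Dec}_j(\Pi_j),$$

where $M_j$ lies in a prefix-free set determined by $\Pi_{j-1}$. Its length is $\mathbb E\sum_j|M_j|$.

The encoders are *isolated* if $\mathrm{Enc}_j$ and its prefix-free set do not depend on earlier messages. If, in addition, $y^j$ depends only on $(M_j,\omega)$, we have a *product operator*.

Product operators are the layer-wise operators of Dutta et al. (2020). A wait-free compressor obeys the same schedule. The worker can discard $x^j$ once it is sent, and the master can average, recompress and broadcast layer $j$ immediately. The only addition is that both sides remember the bits already exchanged.

### 3.2 The framework

Our compressors have two components. The first is channel simulation (Harsha et al. 2010; Li and El Gamal 2018; Li and Anantharam 2021).

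**Lemma 1.** *Let $P$ and $R$ be distributions with positive densities. Suppose both sides know $R$ and the encoder knows $P$. Using the seed and a fixed prefix-free code, the encoder can give the decoder an exact sample of $P$ with expected length at most $\Lambda(\mathrm{KL}(P\|R)/\ln2)$.*

The second follows from the mismatched estimation identity of Verdú (2010).

**Lemma 2.** *For every probability measure $\nu$ and every $\gamma>0$, there is a randomized map $\mathrm{den}_{\nu,\gamma}$ such that, for every $x$ and $U\sim\mathcal N(x,\gamma^{-1}\mathbf I)$,*

$$\mathbb E\|\mathrm{den}_{\nu,\gamma}(U)-x\|^2\le 2\kappa_\gamma(x;\nu)/\gamma .$$

---

**Algorithm 1: The wait-free compressor $A_{\mu,\gamma}$**

**Input:** a probability measure $\mu$ on $\mathbb R^d$ and a precision $\gamma>0$, known to both sides.

For $j=1,\dots,L$, using fresh parts of the seed:

1. **Both sides** reweight $\mu(dc)$ by $\exp(-\frac\gamma2\|c^{<j}-u^{<j}\|^2)$ and normalize. Let $\nu_j$ be the resulting law of $c^j$.
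2. **The worker** conveys a sample $u^j\sim\mathcal N(x^j,\gamma^{-1}\mathbf I)$ by Lemma 1, with $R=\nu_j*\varphi_\gamma$.
3. **The master** outputs $y^j=\mathrm{den}_{\nu_j,\gamma}(u^j)$.

---

One divergence controls both the bits and the error of each layer, and the chain rule adds these divergences without loss.

**Lemma 3.** *The compressor $A=A_{\mu,\gamma}$ is wait-free, and for every $x\in\mathbb R^d$,*

$$D_A(x)\le\frac2\gamma\,\kappa_\gamma(x;\mu),\qquad b_A(x)\le L\,\Lambda\Big(\frac{\kappa_\gamma(x;\mu)}{L\ln2}\Big).$$

## 4 Simulation and Convergence Analysis

All proofs are in Appendix A. We first extract a measure for Algorithm 1 from the compressor that we want to replace.

**Lemma 4.** *Let $Q$ be a compressor on $\mathcal X$, let $\lambda>0$, and put $\gamma=2\ln2/\lambda$. There is a probability measure $\mu_Q$ such that, for all $x\in\mathcal X$ and $u\in\mathbb R^d$,*

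$$\ln\frac{\varphi_\gamma(u-x)}{(\mu_Q*\varphi_\gamma)(u)}\le J_Q(x)\ln2-\gamma\langle u-x,\ \mathbb EQ(x)-x\rangle.\tag{3}$$

*In particular, $\kappa_\gamma(x;\mu_Q)\le J_Q(x)\ln2$.*

**Theorem 1 (Arbitrary compressors).** *For every compressor $Q$ on $\mathcal X$ and every $\lambda>0$, there is a wait-free compressor $\tilde Q$ such that, for every $x\in\mathcal X$,*

$$D_{\tilde Q}(x)\le D_Q(x)+\lambda\,b_Q(x),\qquad b_{\tilde Q}(x)\le J_Q(x)+2L\log_2\Big(2+\frac{J_Q(x)}L\Big)+2L .$$

This trade-off is optimal. Call $(\alpha,\beta)\in[1,\infty)^2$ *attainable* if there is a constant $C$ with the following property. For every number and size of layers, every random input $X$, and every $Q$ with $\bar b_Q,\bar D_Q\in(0,\infty)$, some wait-free $\tilde Q$ satisfies

$$\bar b_{\tilde Q}\le\alpha\,\bar b_Q+CL,\qquad \bar D_{\tilde Q}\le\beta\,\bar D_Q .$$

**Theorem 2 (Exact price).** *The pair $(\alpha,\beta)$ is attainable if $\frac1\alpha+\frac1\beta<1$. It is not attainable if $\frac1\alpha+\frac1\beta>1$, even when $CL$ is replaced by an arbitrary function of $L$.*

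**Remark 1.** The hard input is one Gaussian vector, repeated in all layers at a geometrically growing scale, plus independent noise. An entire-model encoder sends the common vector once. A wait-free encoder sees it only through noise. It must either spend bits on that noise or let the decoder lag behind the growing signal.

The compressor of Theorem 1 is generally biased, even if $Q$ is not. We remove the bias by occasionally running Algorithm 1 at higher precision. This requires a measure that is good at all precisions together. When $Q$ is unbiased, the inner product in (3) vanishes, which leaves a pointwise regret bound of the kind studied by Mourtada (2023). Such a bound at one precision controls all higher ones.

**Lemma 5.** *Let $\psi:\mathcal X\to[0,\infty)$, and let $p$ be a probability density with $\varphi_1(u-x)\le e^{\psi(x)}p(u)$ for all $x\in\mathcal X$ and $u\in\mathbb R^d$. Then there is a probability measure $\mu$ such that*

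$$\sum_{k\ge0}2^{-k}\kappa_{4^k}(x;\mu)\le4\psi(x)\qquad\text{for every }x\in\mathcal X .$$

For comparison, applying Lemma 4 to an average of $2^k$ copies of $Q$ bounds each term only by $\psi(x)$, and those bounds are not summable.

**Theorem 3 (Unbiased compressors).** *For every unbiased compressor $Q$ on $\mathcal X$ and every $\lambda>0$, there is an unbiased wait-free compressor $\tilde Q$ on $\mathcal X$ such that, for every $x\in\mathcal X$,*

$$D_{\tilde Q}(x)\le24\big(D_Q(x)+\lambda\,b_Q(x)\big),\qquad b_{\tilde Q}(x)\le12\,J_Q(x)+15L .$$

We now apply this to the iteration (1).

**Assumption 1 (Objective).** The function $f$ is bounded below by $f^\star$, and $\nabla f$ is $\mathcal L$-Lipschitz.

**Assumption 2 (Gradients).** Given the past, the $g_k^i$ are independent and lie in $\mathcal X$. They have means $\nabla f_i(w_k)$ and variances at most $\sigma^2$.

**Assumption 3 (Compression).** There are an unbiased entire-model compressor $Q$ on $\mathcal X$ and constants $b,V>0$ such that, given the past, $\mathbb E\,b_Q(g_k^i)\le b$ and $\mathbb E\,D_Q(g_k^i)\le V$. The operator $Q_M$ is the identity, or an unbiased product operator, and satisfies $\mathbb E\|Q_M(v)\|^2\le(1+\Omega_M)\|v\|^2$ for all $v$.

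**Corollary 1.** *Under Assumptions 1–3, there is a wait-free $Q_W$ that sends at most $24b+15L$ expected bits per worker and step, such that for $\eta\le1/(\mathcal L(1+\Omega_M))$,*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(w_k)\|^2\le\frac{2(f(w_0)-f^\star)}{\eta K}+\eta\mathcal L(1+\Omega_M)\frac{\sigma^2+48V}n .$$

*With $O(b+L)$ bits, $48V$ can be replaced by $V$, which gives the standard bound for $Q_W=Q$.*

**Layer-wise compression vs entire-model compression.** For unbiased compressors, a constant factor in bits thus recovers the original variance. For biased compressors, Theorem 2 shows that no constant factor recovers the original error. The next result describes three further limits.

**Proposition 1.** *Let there be $L\ge2$ layers of size $m$.*

*i. (Earlier messages.) There is a finite set $\mathcal X$ that an entire-model compressor encodes exactly with $2m+\lceil\log_2L\rceil$ bits, but on which isolated encoders with error at most $m/16$ need at least $Lm/6$ bits for some input. This holds even if decoding waits for all messages. Conversely, for every $\lambda$ and every $Q$ on a finite set, some product operator has cost at most $LJ_Q(x)$ on every input, and it is unbiased if $Q$ is.*

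*ii. (The exchange rate.) For every $\beta\ge1$, there is a compressor $Q$ on a finite set, using $m+\lceil\log_2L\rceil$ bits, such that every wait-free $\tilde Q$ with $D_{\tilde Q}(x)\le\beta D_Q(x)$ on all inputs needs at least $Lm/6$ bits for some input.*

*iii. (Weak contraction.) Let $0<\delta\le1$ and $L\ge\delta^{-2}$. For some random input $X$, an $m$-bit compressor has $\bar D_Q\le(1-\delta/\pi)\,\mathbb E\|X\|^2$, while every wait-free $\tilde Q$ has*

$$\bar D_{\tilde Q}\ge\big(1-6\delta^2\,\bar b_{\tilde Q}/m\big)\,\mathbb E\|X\|^2 .$$

On the set in part i, Theorem 3 reaches any positive error with $O(m+L)$ bits. Part iii shows that keeping a fixed fraction of a contraction of order $\delta$ can cost a factor of order $1/\delta$ in bits. By Theorem 1, that factor also suffices.

## 5 Conclusion

Compressing layers as they arrive has a price that does not grow with depth, apart from a few bits per layer. For general compressors the price is the curve $1/\alpha+1/\beta=1$, and for unbiased compressors it is a universal constant. The factor $L$ that product operators can lose comes from ignoring the messages already sent.

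Our guarantees use shared randomness and count expected bits. The reweighting and channel simulation in Algorithm 1 can take exponential time, and the measure in Lemma 5 is not explicit. We have not optimized the constants in Theorem 3. If encoders may keep earlier layers uncompressed, our upper bounds still hold, but the converse in Theorem 2 does not cover that model.

## A Simulation and Convergence Analysis: Proofs

### A.1 Arbitrary compressors

We include the short proofs of Lemmas 1 and 2 for completeness.

**Proof of Lemma 1.** From the seed, generate independent samples $Z_i\sim R$ and the arrival times $t_1<t_2<\cdots$ of a unit-rate Poisson process. Put $h=dP/dR$. The encoder sends $N=\arg\min_i t_i/h(Z_i)$, and the decoder outputs $Z_N$.

The points $(Z_i,t_i/h(Z_i))$ form a Poisson process of intensity $P\times\mathrm{Leb}$. Hence $Z_N\sim P$, and $\vartheta=t_N/h(Z_N)$ is an independent unit exponential. Given $(Z_N,\vartheta)$, the other points $(Z_i,t_i)$ are Poisson with intensity $R\times\mathrm{Leb}$ restricted to $\{t>\vartheta h(z)\}$. Exactly $N-1$ of them have $t_i<\vartheta h(Z_N)$. Thus $\mathbb E[N\mid Z_N]\le1+h(Z_N)$, and Jensen's inequality gives

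$$\mathbb E\log_2N\le\mathbb E_P\log_2h+\mathbb E_P\log_2(1+1/h)\le\mathrm{KL}(P\|R)/\ln2+1 .$$

The Elias delta code is prefix-free and has length at most $\log_2N+2\log_2(1+\log_2N)+1$. Another application of Jensen's inequality finishes the proof. ∎

**Proof of Lemma 2.** For $t>0$, let $\hat x_t(v)$ be the mean of the probability measure proportional to $e^{\langle c,v\rangle-t\|c\|^2/2}\nu(dc)$. Fix $x$, let $B$ be a standard Brownian motion, and put

$$H_t=\int e^{\langle c-x,B_t\rangle-t\|c-x\|^2/2}\,\nu(dc),\qquad \Delta_t=\hat x_t(tx+B_t)-x .$$

The process $H$ is a positive martingale with mean one, and $\kappa_\gamma(x;\nu)=-\mathbb E\ln H_\gamma$. Restricting $\nu$ to a ball of positive mass shows that $\ln H_t$ is integrable. For $t>0$, Itô's formula gives

$$d\ln H_t=\langle\Delta_t,dB_t\rangle-\tfrac12\|\Delta_t\|^2dt .$$

Fix $0<\varepsilon<\gamma$ and $a>0$. Let $\tau$ be the smaller of $\gamma$ and the first time at which $\int_\varepsilon^t\|\Delta_s\|^2ds$ reaches $a$. By optional sampling and Jensen's inequality,

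$$\tfrac12\,\mathbb E\int_\varepsilon^\tau\|\Delta_t\|^2dt=\mathbb E\ln H_\varepsilon-\mathbb E\ln H_\tau\le-\mathbb E\ln H_\gamma .$$

Letting $a\to\infty$ and $\varepsilon\to0$ yields $\int_0^\gamma\mathbb E\|\Delta_t\|^2dt\le2\kappa_\gamma(x;\nu)$.

Now draw $t$ uniformly from $(0,\gamma)$ and $\xi\sim\mathcal N(0,\mathbf I)$, and define

$$\mathrm{den}_{\nu,\gamma}(U)=\hat x_t\big(tU+\sqrt{t-t^2/\gamma}\;\xi\big).$$

Given $t$, the argument has law $\mathcal N(tx,t\mathbf I)$. The error is therefore $\gamma^{-1}\int_0^\gamma\mathbb E\|\Delta_t\|^2dt$. ∎

**Proof of Lemma 3.** The samples $u^{<j}$ are functions of $\Pi_{j-1}$, so the compressor is wait-free. Given $u^{<j}$, the sample $u^j$ has law $\mathcal N(x^j,\gamma^{-1}\mathbf I)$. Hence $u\sim\mathcal N(x,\gamma^{-1}\mathbf I)$.

Under $\mu*\varphi_\gamma$, the conditional density of $u^j$ given $u^{<j}$ is $\nu_j*\varphi_\gamma$, by Bayes' rule. The chain rule for divergence gives

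$$\sum_{j=1}^L\mathbb E\,\kappa_\gamma(x^j;\nu_j)=\kappa_\gamma(x;\mu).$$

Apply Lemmas 1 and 2 conditionally on $u^{<j}$ and sum over $j$. The error bound follows directly, and the length bound follows from the concavity of $\Lambda$. ∎

**Proof of Lemma 4.** By Kraft's inequality, the measure

$$\mathbb E_\omega\sum_{s\in\mathcal M_\omega}2^{-|s|}\,\delta_{\mathrm{Dec}(s,\omega)}$$

has mass at most one. Place the missing mass at the origin to obtain $\mu_Q$. Keeping only the string $M=\mathrm{Enc}(x,\omega)$ and applying Jensen's inequality, we get

$$\ln(\mu_Q*\varphi_\gamma)(u)\ge\ln\mathbb E\big[2^{-|M|}\varphi_\gamma(u-Q(x))\big]\ge-b_Q(x)\ln2+\mathbb E\ln\varphi_\gamma(u-Q(x)).$$

The last expectation equals

$$\ln\varphi_\gamma(u-x)+\gamma\langle u-x,\mathbb EQ(x)-x\rangle-\tfrac\gamma2D_Q(x).$$

Since $\gamma/2=\ln2/\lambda$, this proves (3). Averaging (3) over $u\sim\mathcal N(x,\gamma^{-1}\mathbf I)$ proves the second claim. ∎

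**Proof of Theorem 1.** Take $\tilde Q=A_{\mu_Q,\gamma}$ with $\gamma=2\ln2/\lambda$. Lemmas 3 and 4 give $D_{\tilde Q}\le\lambda J_Q$ and $b_{\tilde Q}\le L\Lambda(J_Q/L)$, which are the stated bounds. ∎

### A.2 The exact price

Let $S,G^1,\dots,G^L$ be independent standard Gaussian vectors in $\mathbb R^m$. For $a_1,\dots,a_L>0$, consider the input

$$X^j=a_jS+G^j.\tag{4}$$

The next lemma splits the rate as in converses for the CEO problem (Oohama 1998; Kostina and Hassibi 2019). Its error bound is a van Trees-type argument; compare Barnes and Özgür (2021).

**Lemma 6.** *For every wait-free $\tilde Q$ with finite average length and error on the input (4), there are $z_1,\dots,z_L\in[0,1]$ such that, with $F_j=1+\sum_{i\le j}a_i^2z_i$,*

$$\bar b_{\tilde Q}\ln2\ge I(S;\Pi_L)+\frac m2\sum_jz_j,\tag{5}$$

$$\frac{\bar D_{\tilde Q}}m\ge\sum_j\Big[(1-z_j)+\frac{a_j^2(1-z_j)^2}{F_j}\Big].\tag{6}$$

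**Proof.** Define

$$\mathcal F_j=\sigma(S,\Pi_j),\qquad\zeta_j=\mathbb E[G^j\mid\mathcal F_j],\qquad z_j=\mathbb E\|\zeta_j\|^2/m .$$

Since $G^j$ is independent of $\mathcal F_{j-1}$, we have $\mathbb E[\zeta_j\mid\mathcal F_{j-1}]=0$. Thus $S,\zeta_1,\dots,\zeta_L$ are orthogonal in $L^2$.

The prefix-free condition gives

$$\mathbb E|M_j|\ln2\ge H(M_j\mid\Pi_{j-1})\ge I(S;M_j\mid\Pi_{j-1})+I(G^j;M_j\mid S,\Pi_{j-1}).$$

The last term equals $I(G^j;S,\Pi_j)$. A distribution with mean $v$ has divergence at least $\|v\|^2/2$ from $\mathcal N(0,\mathbf I)$, so this term is at least $mz_j/2$. Summing over $j$ proves (5).

For $i\le j$, the messages $M_{i+1},\dots,M_j$ are functions of $(S,\Pi_i)$ and $G^{i+1},\dots,G^j$. These noise vectors are independent of $(G^i,S,\Pi_i)$. Therefore $\mathbb E[G^i\mid\mathcal F_j]=\zeta_i$. Put

$$W_j=S-\sum_{i\le j}a_iG^i,\qquad T_j=\mathbb E[W_j\mid\mathcal F_j]=S-\sum_{i\le j}a_i\zeta_i .$$

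The Gaussian vector $W_j$ is uncorrelated with $X^1,\dots,X^j$. It is therefore independent of $(X^1,\dots,X^j,\omega)$, and hence of the output layer $Y^j$. As $Y^j$ is $\mathcal F_j$-measurable,

$$\mathbb E\langle T_j,Y^j\rangle=\mathbb E\langle W_j,Y^j\rangle=0 .$$

Write $X^j-Y^j=(G^j-\zeta_j)+V_j$, where $V_j=a_jS+\zeta_j-Y^j$ is $\mathcal F_j$-measurable. The two parts are orthogonal, and the first has second moment $m(1-z_j)$. Moreover,

$$\mathbb E\langle T_j,V_j\rangle=ma_j(1-z_j),\qquad\mathbb E\|T_j\|^2=mF_j .$$

Cauchy–Schwarz gives $\mathbb E\|V_j\|^2\ge ma_j^2(1-z_j)^2/F_j$. Summing over $j$ proves (6). ∎

**Proof of Theorem 2.** *Attainability.* Suppose $1/\alpha+1/\beta<1$, so that $\beta>1$ and $\alpha>\beta/(\beta-1)$. Apply Theorem 1 with $\lambda=(\beta-1)\bar D_Q/\bar b_Q$. Then $\bar D_{\tilde Q}\le\beta\bar D_Q$, and (2) gives

$$\bar b_{\tilde Q}\le(1+\theta)\frac\beta{\beta-1}\,\bar b_Q+\big(2\log_2(1/\theta)+5\big)L .$$

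Choose $\theta$ so small that the coefficient of $\bar b_Q$ is at most $\alpha$.

*Converse.* Suppose $(\alpha,\beta)$ is attainable with overhead $C(L)$. Use the input (4) with

$$a_j=e^{j/\sqrt L},\qquad m\ge C(L).$$

Below, $L\to\infty$, and implied constants depend only on $\alpha$ and $\beta$.

Let $a=(a_1,\dots,a_L)$, $v=a/\|a\|$ and $\xi=\sum_jv_jX^j$. The coordinates of $\xi$ have variance $1+\|a\|^2\le1+Le^{2\sqrt L}$. Let $Q$ round $\xi$ to the nearest integer vector $\hat\xi$ and output the layers $v_j\hat\xi$. It sends each coordinate as a sign and the Elias delta code of its absolute value plus one. The component of $X$ orthogonal to $v$ has second moment $m(L-1)$, and rounding adds at most $m/4$. Hence

$$\bar D_Q\le mL,\qquad \bar b_Q\ln2\le m\big(\sqrt L+O(\log L)\big).$$

By assumption, some wait-free $\tilde Q$ has

$$\bar D_{\tilde Q}\le\beta mL,\qquad\bar b_{\tilde Q}\ln2\le m\big(\alpha\sqrt L+O(\log L)\big).$$

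Its last output layer satisfies $\mathbb E\|a_LS-Y^L\|^2\le2m(\beta L+1)$. The Gaussian rate-distortion bound then gives

$$I(S;\Pi_L)\ge\frac m2\ln\frac{a_L^2}{2(\beta L+1)}=m\big(\sqrt L-O(\log L)\big).$$

With $Z=\sum_jz_j$, inequality (5) yields

$$Z\le2(\alpha-1)\sqrt L+O(\log L).\tag{7}$$

Put $q=e^{-2/\sqrt L}$. Then

$$\sum_j\frac{F_j}{a_j^2}=\sum_jq^j+\sum_iz_i\sum_{j\ge i}q^{j-i}\le\frac{1+Z}{1-q}.$$

Applying Cauchy–Schwarz to the second terms in (6), we obtain

$$\beta L\ge L-Z+\frac{(1-q)(L-Z)^2}{1+Z}.$$

Since $Z=o(L)$ and $(1-q)L=(2+o(1))\sqrt L$, this reads

$$\big(\beta-1+o(1)\big)\,\frac{1+Z}{2\sqrt L}\ge1-o(1).$$

Inserting (7) and letting $L\to\infty$ gives $(\alpha-1)(\beta-1)\ge1$, which is equivalent to $1/\alpha+1/\beta\le1$. ∎

### A.3 Unbiased compressors

**Proof of Lemma 5.** Write $\Sigma(x;\mu)=\sum_{k\ge0}2^{-k}\kappa_{4^k}(x;\mu)$. Step 1 is a penalized version of the area argument of Zadik (2026). Step 2 is a minimax argument like that of Liu (2025).

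*Step 1: the bound holds on average.* Let $F\subseteq\mathcal X$ be finite, and let $X$ have law $\rho$ on $F$. For an independent $G\sim\mathcal N(0,\mathbf I)$, put

$$U_s=sX+G,\qquad I(s)=I(X;U_s),\qquad e(s)=\mathbb E\|X-\mathbb E[X\mid U_s]\|^2 .$$

Then $I(s)=\mathbb E\,\kappa_{s^2}(X;\rho)$. The I-MMSE formula (Guo, Shamai, and Verdú 2005) states that $I'(s)=s\,e(s)$. Define

$$\Phi(s)=\max_{c\in F}\Big\{\langle c-X,G\rangle-\frac s2\|c-X\|^2-\psi(c)\Big\}.$$

Up to terms that do not involve $c$, the expression in braces is $\langle c,U_s\rangle-\frac s2\|c\|^2-\psi(c)$. With a fixed rule for ties, its maximizer $\hat c_s$ is thus a function of $U_s$. It follows that $\mathbb E\|\hat c_s-X\|^2\ge e(s)$.

The function $\Phi$ is piecewise linear, with derivative $-\frac12\|\hat c_s-X\|^2$ almost everywhere. Taking $c=X$ shows that $\Phi(s)\ge-\psi(X)$. Therefore

$$\frac12\int_1^\infty e(s)\,ds\le\mathbb E\Phi(1)+\mathbb E\psi(X).$$

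By the hypothesis on $p$,

$$\Phi(1)=\max_{c\in F}\ln\frac{e^{-\psi(c)}\varphi_1(U_1-c)}{\varphi_1(U_1-X)}\le\ln\frac{p(U_1)}{\varphi_1(U_1-X)} .$$

The right side has expectation $-I(1)-\mathrm{KL}(\rho*\varphi_1\|p)\le-I(1)$. Hence

$$I(1)+\frac12\int_1^\infty e(s)\,ds\le\mathbb E\psi(X).$$

Finally, $I(2^k)=I(1)+\int_1^{2^k}s\,e(s)\,ds$, and $\sum_{k:\,2^k>s}2^{-k}\le2/s$. Thus

$$\mathbb E\,\Sigma(X;\rho)=\sum_{k\ge0}2^{-k}I(2^k)\le2I(1)+2\int_1^\infty e(s)\,ds\le4\,\mathbb E\psi(X).\tag{8}$$

*Step 2: finite sets.* We claim that for each finite $F\subseteq\mathcal X$ and each $\varepsilon>0$, some probability measure $\mu$ satisfies $\Sigma(x;\mu)\le4\psi(x)+\varepsilon$ on $F$.

The map $\mu\mapsto\Sigma(x;\mu)$ is convex. It is finite when $\mu(\{x\})>0$, because $\kappa_\gamma(x;\mu)\le-\ln\mu(\{x\})$. Consider the vectors in $\mathbb R^F$ that dominate $(\Sigma(x;\mu)-4\psi(x))_{x\in F}$ for some probability measure $\mu$ with support $F$. They form a nonempty convex set. If the claim fails, this set misses the open orthant $(-\infty,\varepsilon)^F$. A separating hyperplane then gives a probability vector $\rho$ with

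$$\sum_{x\in F}\rho(x)\big(\Sigma(x;\mu)-4\psi(x)\big)\ge\varepsilon$$

for all such $\mu$. Take $\mu=(1-t)\rho+t\,\mathrm{Unif}(F)$. On the support of $\rho$ we have $\Sigma(x;\mu)\le\Sigma(x;\rho)-2\ln(1-t)$. For small $t>0$, this contradicts (8).

*Step 3: all inputs.* The measures of mass at most one on $\mathbb R^d$ form a compact metrizable space in the vague topology. Extend $\kappa_\gamma$ to them by the same integral formula; it remains nonnegative. For each $u$, the value $(\mu*\varphi_\gamma)(u)$ is continuous in $\mu$ and at most $\varphi_\gamma(0)$. By Fatou's lemma, $\kappa_\gamma(x;\cdot)$ and $\Sigma(x;\cdot)$ are lower semicontinuous.

The sets $\{\mu:\Sigma(x;\mu)\le4\psi(x)+\varepsilon\}$, for $x\in\mathcal X$ and $\varepsilon>0$, are therefore closed. By Step 2 they have the finite intersection property, so they share a point $\mu$. This measure is nonzero because $\Sigma(x;\mu)$ is finite. Normalizing it can only decrease $\Sigma$. ∎

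**Proof of Theorem 3.** By rescaling the input, we may assume $\lambda=2\ln2$, so that $\gamma=1$ in Lemma 4. Since $Q$ is unbiased, (3) is the hypothesis of Lemma 5 with $\psi=J_Q\ln2$ and $p=\mu_Q*\varphi_1$. Let $\mu$ be the resulting measure, and put $A_k=A_{\mu,4^k}$.

From the seed, draw a level $\ell\ge1$ with $\mathbb P(\ell=k)=2^{-k}$. Run three instances of Algorithm 1 side by side, with independent randomness, and output

$$\tilde Q(x)=A_0(x)+2^\ell\big(A_\ell(x)-A_{\ell-1}(x)\big).$$

The message for a layer is the concatenation of the three messages for that layer. Hence $\tilde Q$ is wait-free.

Fix $x\in\mathcal X$. Write $\kappa^{(k)}=\kappa_{4^k}(x;\mu)$, $E_k=D_{A_k}(x)$ and $\Sigma=\sum_k2^{-k}\kappa^{(k)}$. Lemmas 3 and 5 give

$$\sum_{k\ge0}2^kE_k\le2\Sigma,\qquad\Sigma\le4J_Q(x)\ln2 .$$

The correction term $2^\ell(A_\ell(x)-A_{\ell-1}(x))$ has second moment at most

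$$\sum_{k\ge1}2^{k+1}(E_k+E_{k-1})=4E_0+6\sum_{k\ge1}2^kE_k<\infty .$$

Its mean is $\sum_{k\ge1}(\mathbb EA_k(x)-\mathbb EA_{k-1}(x))$. Since $E_k\to0$, this sum equals $x-\mathbb EA_0(x)$, so $\tilde Q$ is unbiased. The correction is independent of the first term. Adding their variances gives

$$D_{\tilde Q}(x)\le6\sum_{k\ge0}2^kE_k\le12\Sigma\le24\lambda J_Q(x).$$

For every $k\ge0$, the expected number of runs of $A_k$ is $\frac32\,2^{-k}$. By Lemma 3 and (2) with $\theta=1$,

$$b_{\tilde Q}(x)\le\frac32\sum_{k\ge0}2^{-k}\Big(\frac{2\kappa^{(k)}}{\ln2}+5L\Big)\le12J_Q(x)+15L .\qquad∎$$

**Proof of Corollary 1.** Let $Q_W$ be given by Theorem 3 with $\lambda=V/b$. Given the past, its expected length is at most $24b+15L$ and its expected error is at most $48V$. The update direction in (1) then has mean $\nabla f(w_k)$ and second moment at most

$$(1+\Omega_M)\Big(\|\nabla f(w_k)\|^2+\frac{\sigma^2+48V}n\Big).$$

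Smoothness and the bound on $\eta$ give

$$\mathbb Ef(w_{k+1})\le\mathbb Ef(w_k)-\frac\eta2\,\mathbb E\|\nabla f(w_k)\|^2+\frac{\eta^2\mathcal L(1+\Omega_M)(\sigma^2+48V)}{2n}.$$

Sum over $k<K$ and use $f\ge f^\star$. For the last claim, average 48 independent runs of $Q_W$. ∎

### A.4 Further limits

**Proof of Proposition 1.** We use one standard fact. Suppose a uniform vector in $\{0,1\}^r$ is estimated with expected squared error at most $r/16$. Rounding the estimate gets at most $r/4$ coordinates wrong on average. The estimate therefore carries at least $r(1-h_2(1/4))\ge r/6$ bits of information about the vector, where $h_2$ is the binary entropy in bits.

*Part i.* Let $\mathcal X$ consist of the vectors in which one layer equals some $s'\in\{0,1\}^m$ and all other layers equal some $s\in\{0,1\}^m$. Sending $s$, $s'$ and the index of that layer is exact.

Fix $j$. Put a uniform $S'$ in layer $j$ and an independent uniform $S$ in all other layers. With isolated encoders, the other messages are functions of $(S,\omega)$, which is independent of $S'$. The decoder's information about $S'$ is thus at most $H(M_j\mid\omega)$. By the fact above, encoder $j$ uses at least $m/6$ expected bits on a uniform layer. This holds for every $j$, so the input $(S,\dots,S)$ costs at least $Lm/6$ bits on average.

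For the converse, let $D_Q^j$ be the error of $Q$ in layer $j$. Encoder $j$ chooses, among the points $c\in\mathcal X$ with $c^j=x^j$, one that minimizes $b_Q(c)+D_Q^j(c)/\lambda$. It runs $Q$ on $c$, and the decoder keeps layer $j$ of the result. This preserves unbiasedness. Since $x$ is itself a candidate for every $j$, the total cost is at most $Lb_Q(x)+D_Q(x)/\lambda\le LJ_Q(x)$.

*Part ii.* Put $t=\sqrt{128\beta}$, and take the inputs

$$(ts_1,\ t^2s_2,\ \dots,\ t^js_j,\ 0,\dots,0),\qquad 1\le j\le L,\quad s_i\in\{1,2\}^m .$$

Let $Q$ send $(j,s_j)$, reproduce layer $j$, and output zero elsewhere. Its error is at most $8mt^{2j-2}$. On such an input, $\tilde Q$ must therefore have error at most $mt^{2j}/16$.

The output $y^j$ does not depend on later layers. So, on an input whose $L$ layers are all nonzero, $y^j/t^j$ estimates $s_j$ with error at most $m/16$ for every $j$. Take the $s_j$ independent and uniform, and apply the fact above with $r=Lm$.

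*Part iii.* Use the input (4) with $a_j=\sqrt\delta$, so that $\mathbb E\|X\|^2=mL(1+\delta)$. Let $Q$ send the $m$ signs of $L^{-1/2}\sum_jX^j$ and output the conditional mean of $X$. This lowers the error from $\mathbb E\|X\|^2$ by

$$\tfrac2\pi\,m(1+L\delta)\ge\tfrac\delta\pi\,\mathbb E\|X\|^2 .$$

For a wait-free compressor, apply Lemma 6 and put $Z=\sum_jz_j$. Since $F_j\le1+\delta Z$, we have $(1-z_j)^2/F_j\ge1-2z_j-\delta Z$. Then (6) and $L\delta^2\ge1$ give

$$L(1+\delta)-\bar D_{\tilde Q}/m\le Z(1+2\delta+L\delta^2)\le4L\delta^2Z .$$

By (5), $Z\le2\ln2\cdot\bar b_{\tilde Q}/m$. Dividing by $L(1+\delta)$ and using $8\ln2<6$ proves the claim. ∎
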